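# Continuation of M-Stationary Multipliers and a Periodic Counterexample for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local solution of a mathematical program with equilibrium constraints (MPEC) is M-stationary under the MPEC Abadie constraint qualification. We determine how far this theorem extends to multipliers that depend continuously on a parameter. We consider families of local solutions that satisfy this constraint qualification and have constant active sets and continuous gradients. The sign conditions must hold exactly, and the stationarity equation must hold within a prescribed positive tolerance. Among compact polyhedral parameter spaces, such multipliers exist for all families and all tolerances if and only if the space is a forest. In particular they always exist over an interval. They can fail to exist over a circle, even with fixed affine constraints, MPEC MFCQ and three complementarity pairs, although the corresponding C-stationary multipliers exist over every finite graph. We also show that, with $k$ degenerate pairs, the set of M-stationary multipliers has at most $2^k$ components, and that this bound is attained.

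**Key words:** mathematical program with equilibrium constraints, M-stationarity, parametric optimization, continuous selections

**AMS subject classification:** 90C31, 90C33, 49K40, 54C65

## 1 Introduction

This paper is concerned with the multipliers of the problem

$$
\begin{aligned}
\text{(MPEC)}\quad \min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^\top H(z)=0,
\end{aligned}
$$

where $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^q$ and $G,H:R^n\to R^m$ are differentiable. Ye [14, Theorems 2.2 and 3.1] showed that a local solution is M-stationary when the constraints are affine or, more generally, when MPEC Abadie CQ holds; see also Flegel and Kanzow [2]. Thus M-stationarity holds under the same kind of hypotheses as the Karush-Kuhn-Tucker condition in nonlinear programming.

We ask whether the analogy survives when the data depend on a parameter. Karush-Kuhn-Tucker multipliers form a convex set. As long as the active set does not change, a partition of unity therefore yields continuous multipliers with arbitrarily small residual. M-stationary multipliers form a set that may be disconnected, and a component may disappear while the point remains optimal.

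The refinements of M-stationarity in [1, 4, 7, 11] concern one problem at a time. Under MPEC LICQ the multiplier is unique [10], so there is nothing to select. Without uniqueness, stability and sensitivity results such as those in [5, 8] work with the whole multiplier set. To our knowledge the selection problem has not been studied.

The closest work is that of Harder. In [6] he found an M-stationary multiplier in the convex hull of the multipliers of the branches, by minimizing a norm on each branch. In [7] he obtained stronger conditions, in which one of the two negative half-axes allowed by M-stationarity is discarded for each degenerate pair. We start from the same convex set as he does. Our device of ordering convex sets by the minima of one function is borrowed from Wegner [12] and from discrete Morse theory [3].

In §2 we attach linearly independent subspaces to the components of the multiplier set. In §3 we use them to continue multipliers along an interval, with constant active sets and any positive tolerance. In §4 we construct examples showing that the interval cannot be replaced by a circle, that M-stationarity cannot be replaced by the stronger conditions just mentioned, and that the tolerance cannot in general be zero.

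We write $\operatorname{conv}$ for the convex hull and $[x,y]$ for a segment, and we put $s^\pm=\max\{\pm s,0\}$. A compact polyhedron means a finite simplicial complex. It is a *graph* if its dimension is at most one, and a *forest* if it is a graph without cycles. From homological algebra we need only the long exact sequence and the Künneth formula for finite complexes of real vector spaces [13].

## 2 Multipliers and their components

### 2.1 Dual stationary conditions with a parameter

Let $z^*$ be feasible and let $I_g$ index the active inequalities. As in [14], the sets $\alpha,\beta,\gamma$ consist of the indices $i$ for which, at $z^*$, we have $G_i=0<H_i$, $G_i=0=H_i$ and $G_i>0=H_i$ respectively. For $\lambda=(\lambda^g_{I_g},\lambda^h,\lambda^G_{\alpha\cup\beta},\lambda^H_{\gamma\cup\beta})$ put

$$
\rho(\lambda)=\nabla f+\sum_{i\in I_g}\lambda_i^g\nabla g_i+\sum_{i=1}^q\lambda_i^h\nabla h_i-\sum_{i\in\alpha\cup\beta}\lambda_i^G\nabla G_i-\sum_{i\in\gamma\cup\beta}\lambda_i^H\nabla H_i,
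$$

with all gradients taken at $z^*$. We number the indices so that $\beta=\{1,\dots,k\}$ and write

$$
y_i=(a_i,b_i)=(\lambda_i^G,\lambda_i^H),\qquad y=(y_1,\dots,y_k)\in R^{2k}.
$$

**Definition 2.1 (Multipliers with tolerance)** *For $\varepsilon>0$ let $\Lambda_\varepsilon$ be the convex set of all $\lambda$ with $\lambda^g_{I_g}\ge0$ and $\|\rho(\lambda)\|<\varepsilon$. Its elements are called $\varepsilon$-W-multipliers. Such an element is*

- *an $\varepsilon$-A-multiplier if $a_i\ge0$ or $b_i\ge0$ for each $i\in\beta$;*
- *an $\varepsilon$-C-multiplier if $a_ib_i\ge0$ for each $i\in\beta$;*
- *an $\varepsilon$-M-multiplier if $a_i,b_i>0$ or $a_ib_i=0$ for each $i\in\beta$.*

*Requiring $\rho(\lambda)=0$ instead gives the set $\Lambda_0$ and the exact multipliers.*

**Definition 2.2 (Admissible family)** *Let $T$ be a compact metric space. An admissible family over $T$ assigns to each $t\in T$ an MPEC, of fixed dimensions, and a local solution $z^*(t)$ such that*

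*(i) the sets $I_g,\alpha,\beta,\gamma$ do not depend on $t$;*

*(ii) the gradients occurring in $\rho$ are continuous in $t$;*

*(iii) MPEC Abadie CQ holds at $z^*(t)$, i.e., the tangent cone of the feasible set is the union of the linearized cones of the branches.*

The multiplier sets of a family are denoted by $\Lambda_\varepsilon(t)$. Optimality will be used only through the following property.

**Definition 2.3 (Complete set)** *A convex set of vectors $\lambda$, or of vectors $y$, is complete if for every partition $(\beta_1,\beta_2)$ of $\beta$ it contains a point with $a_i\ge0$ for $i\in\beta_1$ and $b_i\ge0$ for $i\in\beta_2$.*

In an admissible family $\nabla f$ is nonnegative on the linearized cone of each branch. The branch $(\beta_1,\beta_2)$ imposes $G_i\ge0=H_i$ on $\beta_1$ and $H_i\ge0=G_i$ on $\beta_2$. By Farkas' lemma $\Lambda_0(t)$ is therefore complete, and so is every $\Lambda_\varepsilon(t)$.

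### 2.2 Cells

Consider the five cones in $R^2$

$$
K_O=\{0\},\quad K_D=\{0\}\times R_-,\quad K_L=R_-\times\{0\},\quad K_P=R^2_+,\quad K_N=R^2_-.
$$

The letters stand for origin, down, left, positive and negative. A word $\sigma$ of length $k$ in these letters defines the *cell* $K_\sigma=K_{\sigma_1}\times\dots\times K_{\sigma_k}$. We call it an *M-cell* if $\sigma$ does not contain $N$.

The C-stationary sign condition says that $y$ lies in a cell, and the M-stationary one says that $y$ lies in an M-cell. Both collections of cells are closed under intersection. We say that $\lambda$ lies in a cell when its subvector $y$ does.

Let $\mathcal C$ be the chain complex with basis $O$ in degree $1$, $D,L,P$ in degree $0$ and $N$ in degree $-1$, and with

$$
\partial O=D+L-P,\qquad \partial D=N,\qquad \partial L=-N,\qquad \partial P=\partial N=0.
$$

Let $\mathcal M$ be the quotient complex obtained by setting $N=0$. Both complexes have homology only in degree $0$. The space $H_0(\mathcal C)$ is one-dimensional and is spanned by the class of $P$. We identify $H_0(\mathcal M)$ with $R^2$ by sending $D,L,P$ to $(1,0),(0,1),(1,1)$.

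The words form a basis of $\mathcal C^{\otimes k}$, and the words without $N$ form a basis of $\mathcal M^{\otimes k}$. If $\tau$ occurs in $\partial\sigma$, then $K_\sigma\subseteq K_\tau$. Hence the words whose cells meet a given set $X$ span subcomplexes

$$
\mathcal C(X)\subseteq\mathcal C^{\otimes k},\qquad \mathcal M(X)\subseteq\mathcal M^{\otimes k}.
$$

**Lemma 2.1** *Let $X\subseteq R^{2k}$ be nonempty and convex.*

*(i) The map $H_0(\mathcal M(X))\to H_0(\mathcal M^{\otimes k})=(R^2)^{\otimes k}$ is injective.*

*(ii) If $X$ is complete, the inclusion $\mathcal C(X)\subseteq\mathcal C^{\otimes k}$ induces an isomorphism in homology.*

**Proof.** We may replace $X$ by the convex hull of finitely many of its points, chosen so that the same cells are met and, in (ii), completeness is retained. Choose $\delta>0$ such that every cell missing $X$ has distance at least $\delta$ from $X$. Choose $\eta>0$ with $\eta\|x\|^2<\delta^2$ on $X$, and put

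$$
\psi(y)=\operatorname{dist}(y,X)^2+\eta\|y\|^2.
$$

This function is differentiable and strongly convex. Let $y^\sigma$ be its unique minimizer on $K_\sigma$. Then $K_\sigma$ meets $X$ if and only if $\psi(y^\sigma)<\delta^2$.

If $\tau$ occurs in $\partial\sigma$, then $\psi(y^\tau)\le\psi(y^\sigma)$, with equality only when $y^\tau=y^\sigma$. The values $\psi(y^\sigma)$ thus define a finite filtration of $\mathcal C^{\otimes k}/\mathcal C(X)$. Each successive quotient is a direct sum of complexes $\mathcal C_y$ with $\psi(y)\ge\delta^2$. Here $\mathcal C_y$ has the basis $\{\sigma:y^\sigma=y\}$, and its differential is $\partial$ with all other words deleted. In the same way $\mathcal M^{\otimes k}/\mathcal M(X)$ is built from complexes $\mathcal M_y$.

Fix such a point $y$ and let $\xi=\nabla\psi(y)$, divided into pairs $\xi_i$. Call a letter $Z$ *allowed at $i$* if

$$
y_i\in K_Z,\qquad \xi_i^\top y_i=0,\qquad \xi_i^\top v\ge0\quad\forall v\in K_Z. \tag{1}
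$$

By the optimality condition for a convex function on a cone, $y^\sigma=y$ if and only if $\sigma_i$ is allowed at $i$ for every $i$. So $\mathcal C_y$ and $\mathcal M_y$ are tensor products of $k$ factors, the $i$th being spanned by the letters allowed at $i$. Each factor is a complex, because $D$ and $L$ are allowed whenever both $O$ and $N$ are.

(i) Suppose that $O$ is allowed at $i$, so that $y_i=0$. If $\xi_i\ge0$, then $P$ is allowed. Otherwise $D$ or $L$ is allowed. In either case $O$ has a nonzero boundary in the $i$th factor.

Thus every factor of $\mathcal M_y$ has homology only in degree $0$. By the Künneth formula so does $\mathcal M_y$. The long exact sequences of the filtration give $H_1(\mathcal M^{\otimes k}/\mathcal M(X))=0$, which implies (i).

(ii) We claim that the $i$th factor of $\mathcal C_y$ has zero homology unless

$$
\xi_i\ge0\quad\text{and one entry of }\xi_i\text{ is zero}. \tag{2}
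$$

Suppose that (2) fails. If $y_i=0$, the set of allowed letters is

- $\{O,P\}$ when both entries of $\xi_i$ are positive;
- $\{O,D\}$ or $\{O,L\}$ when they have strictly opposite signs;
- $\{O,D,L,N\}$ when $\xi_i\le0$ and $\xi_i\ne0$.

If $y_i\ne0$, then neither $O$ nor $P$ is allowed. If both entries of $y_i$ are negative, $N$ is not allowed either, since (1) would force $\xi_i=0$. So the factor is zero unless $y_i$ lies on a negative half-axis and $\xi_i^\top y_i=0$. In that case $\xi_i$ has one zero entry and one negative entry, and the allowed set is $\{D,N\}$ or $\{L,N\}$. All the complexes listed are exact, which proves the claim.

Suppose now that some $\mathcal C_y$ has nonzero homology. Then $\xi^\top y=0$ and (2) holds for every $i$. By completeness there is $x\in X$ with $\xi^\top x\ge0$. Convexity gives

$$
\psi(y)\le\psi(x)-\xi^\top(x-y)\le\psi(x)<\delta^2,
$$

a contradiction. Hence $\mathcal C^{\otimes k}/\mathcal C(X)$ has zero homology, and (ii) follows. ∎

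### 2.3 Essential components

Let $\Lambda$ be a convex set of vectors $\lambda$. Lemma 2.1 applies to it through its projection to $R^{2k}$. By an *M-component* of $\Lambda$ we mean a connected component of the set of its points that lie in M-cells. This set is a finite union of relatively closed convex sets, so any two points of an M-component are joined in it by a polygonal path. *C-components* are defined in the same way using all cells.

For an M-component $E$ let

$$
V(E)=\operatorname{span}\big\{[\sigma]:\ \sigma\in\{D,L,P\}^k,\ K_\sigma\text{ meets }E\big\}\subseteq(R^2)^{\otimes k},
$$

where brackets denote homology classes. Put $e=[P\cdots P]\ne0$.

**Theorem 2.1 (Independence of components)** *For a convex set $\Lambda$, the spaces $V(E)$ are nonzero and their sum is direct. If $\Lambda$ is complete, this sum contains $e$.*

**Proof.** Every M-cell is contained in a cell $K_\sigma$ with $\sigma\in\{D,L,P\}^k$, and $[\sigma]\neq0$ for such a word. Hence $V(E)\ne0$.

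The intersection of $\Lambda$ with an M-cell is convex and so lies in one M-component. Since $\partial$ enlarges cells, $\mathcal M(\Lambda)$ is a direct sum of subcomplexes, one for each M-component. The images of their zeroth homology spaces are the spaces $V(E)$. These are independent by Lemma 2.1(i).

If $\Lambda$ is complete, Lemma 2.1(ii) gives a cycle in $\mathcal C(\Lambda)$ that is homologous to $P\cdots P$ in $\mathcal C^{\otimes k}$. Deleting the words that contain $N$ is a chain map onto $\mathcal M^{\otimes k}$. It sends this cycle to an element of $\mathcal M(\Lambda)$ with class $e$. ∎

**Corollary 2.1** *At any feasible point of MPEC, the set of exact M-multipliers has at most $2^{|\beta|}$ connected components.*

The bound is attained; see §4.1.

**Definition 2.4 (Essential and principal components)** *Let $\Lambda$ be complete, and write $e=\sum_Ee(E)$ with $e(E)\in V(E)$. The M-component $E$ is essential if $e(E)\ne0$.*

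*The complex $\mathcal C(\Lambda)$ is a direct sum over the C-components. By Lemma 2.1(ii) exactly one summand has nonzero homology. The corresponding C-component is called principal.*

Essential components exist because $e\ne0$.

Let $\Lambda$ and $\Lambda'$ be complete, and suppose that every cell meeting $\Lambda$ also meets $\Lambda'$. Two cells that intersect inside $\Lambda$ then intersect inside $\Lambda'$. So all M-cells that meet an M-component $E$ of $\Lambda$ meet one and the same M-component $E'$ of $\Lambda'$. We write $E\mapsto E'$, and similarly for C-components.

**Proposition 2.1** *In this situation, an M-component $E'$ of $\Lambda'$ is essential if and only if $E\mapsto E'$ for some essential M-component $E$ of $\Lambda$. The principal C-component of $\Lambda$ is mapped to that of $\Lambda'$.*

**Proof.** If $E\mapsto E'$, then $V(E)\subseteq V(E')$. Uniqueness of the decomposition for $\Lambda'$ gives

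$$
e(E')=\sum_{E\mapsto E'}e(E).
$$

The terms on the right belong to independent subspaces. So the sum is nonzero exactly when one of its terms is nonzero. The last assertion holds because the inclusion $\mathcal C(\Lambda)\subseteq\mathcal C(\Lambda')$ is an isomorphism in homology. ∎

Thus essential components cannot cancel when they merge. This is what makes continuation possible.

## 3 Existence of continuous multipliers

**Theorem 3.1 (Continuation of multipliers)** *Consider an admissible family over $T$, and let $\varepsilon>0$.*

*(i) If $T$ is a forest, there is a continuous function $\lambda(\cdot)$ on $T$ such that $\lambda(t)$ is an $\varepsilon$-M-multiplier for every $t$.*

*(ii) If $T$ is a graph, the same holds for $\varepsilon$-C-multipliers.*

**Proof.** First let $T=[0,1]$, and let $\lambda^0$ be any point of an essential component of $\Lambda_\varepsilon(0)$. We construct a continuous $\varepsilon$-M-multiplier that starts at $\lambda^0$ and ends in an essential component of $\Lambda_\varepsilon(1)$.

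For each $\tau\in T$, mark one point of $\Lambda_\varepsilon(\tau)$ in every cell that meets this set. The residual is continuous in $t$. Hence $\tau$ has a neighborhood $U_\tau$ such that all these marked points belong to $\Lambda_\varepsilon(t)$ for $t\in U_\tau$. For such $t$, Proposition 2.1 applies with $\Lambda=\Lambda_\varepsilon(\tau)$ and $\Lambda'=\Lambda_\varepsilon(t)$. By compactness (Cousin's lemma) there are $0=t_0<\dots<t_r=1$ and points $\tau_1,\dots,\tau_r$ with $[t_{j-1},t_j]\subseteq U_{\tau_j}$.

Suppose that $\lambda^{j-1}$ lies in an essential component $E'$ of $\Lambda_\varepsilon(t_{j-1})$. By Proposition 2.1 some essential component $E$ of $\Lambda_\varepsilon(\tau_j)$ is mapped to $E'$. Let $\lambda^j$ be a marked point of $E$. Then $\lambda^j\in E'$, and $\lambda^j$ is an $\varepsilon$-M-multiplier throughout $[t_{j-1},t_j]$. By the same proposition it lies in an essential component of $\Lambda_\varepsilon(t_j)$.

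Join $\lambda^{j-1}$ to $\lambda^j$ by a polygonal path in $E'$. This path is compact, so it is contained in $\Lambda_\varepsilon(t)$ for all $t$ in some interval $[t_{j-1},s_j]$ with $t_{j-1}<s_j<t_j$. Let $\lambda(t)$ traverse the path on that interval and remain equal to $\lambda^j$ on $[s_j,t_j]$. This completes the construction.

For (i), choose a root in each tree and a point of an essential component at the root. Apply the construction edge by edge, moving away from the root.

For (ii), choose a point of the principal C-component at every vertex. On each edge carry out the construction with principal C-components in place of essential M-components. It ends in the unique principal component at the other vertex. One more polygonal path, traversed just before the end of the edge, reaches the point chosen there. ∎

When only the objective varies, and does so affinely, one can also follow exact multipliers without ever decreasing the parameter.

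**Theorem 3.2 (Exact continuation without turning back)** *Consider an admissible family over $[0,1]$ in which the constraint gradients are constant and the objective gradient is affine in $t$. Then there is a polygonal path $s\mapsto(t(s),\lambda(s))$ such that $t(s)$ is nondecreasing from $0$ to $1$ and $\lambda(s)$ is an exact M-multiplier at $t(s)$.*

**Proof.** For each cell, the pairs $(t,\lambda)$ with $\lambda\in\Lambda_0(t)$ lying in that cell form a convex polyhedral set $\Gamma_\sigma$. Its projection to $[0,1]$ is empty or a closed interval. Let $0=t_0<\dots<t_r=1$ include all endpoints of these intervals, and take $\tau_j\in(t_{j-1},t_j)$. Every cell meeting $\Lambda_0(\tau_j)$ meets both $\Lambda_0(t_{j-1})$ and $\Lambda_0(t_j)$.

Start in an essential component at $t_0$, and suppose that the path has reached an essential component $E'$ at $t_{j-1}$. Choose an essential component $E$ at $\tau_j$ with $E\mapsto E'$, and an M-cell $K_\sigma$ meeting $E$. With $t$ fixed, move inside $E'$ to this cell. Then follow a segment in $\Gamma_\sigma$ to $t=t_j$. By Proposition 2.1 it ends in an essential component. ∎

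For the weaker stationary conditions, or for a single degenerate pair, the parameter space is irrelevant. The next proof uses the usual partition of unity argument [9].

**Proposition 3.1** *Every admissible family has continuous $\varepsilon$-A-multipliers, and hence continuous $\varepsilon$-W-multipliers, for every $\varepsilon>0$. If $|\beta|\le1$, it also has continuous $\varepsilon$-M-multipliers.*

**Proof.** Fix a partition $(\beta_1,\beta_2)$. By completeness and a small perturbation, each $\Lambda_\varepsilon(t)$ contains a point with $a_i>0$ on $\beta_1$ and $b_i>0$ on $\beta_2$. This point remains in $\Lambda_\varepsilon$ for nearby parameters. A partition of unity gives a continuous selection with the same strict signs. This proves the first assertion and the case $\beta=\emptyset$.

If $\beta=\{1\}$, take such selections $\lambda'$ with $a_1'>0$ and $\lambda''$ with $b_1''>0$. Put

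$$
\lambda=\theta\lambda'+(1-\theta)\lambda'',\qquad \theta=\frac{(a_1'')^-}{a_1'+(a_1'')^-}.
$$

Where $a_1''\ge0$ we have $y_1\ge0$, and elsewhere $a_1=0$. ∎

## 4 Families without continuous M-multipliers

### 4.1 Prescribing the multiplier sets

Let $T$ be a convex polytope with vertices $t^1,\dots,t^s$. Attach to each vertex $t^j$ a complete convex polytope $X^j\subseteq R^{2k}$. For $t\in T$ consider the following problem in $z=(x,u,w)$:

$$
\begin{aligned}
(\mathrm P_t)\quad\min\quad & w+t^\top u\\
\text{s.t.}\quad & v^\top x-(t^j)^\top u-w\le0\quad\text{for all }j\text{ and all vertices }v\text{ of }X^j,\\
& x_{2i-1}\ge0,\quad x_{2i}\ge0,\quad x_{2i-1}x_{2i}=0,\qquad i=1,\dots,k.
\end{aligned}
$$

Here $G_i=x_{2i-1}$ and $H_i=x_{2i}$. The constraints are linear and do not depend on $t$.

**Proposition 4.1** *The origin solves $(\mathrm P_t)$ globally for every $t\in T$, MPEC MFCQ holds there, and the family is admissible. Moreover, there is $\varepsilon_0>0$ with the following property. If $F$ is a face of $T$ and $t\in F$, then every cell meeting $\Lambda_{\varepsilon_0}(t)$ meets $\operatorname{conv}\bigcup_{t^j\in F}X^j$.*

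**Proof.** Let $(x,u,w)$ be feasible. By completeness each $X^j$ contains a point $v$ with $v^\top x\ge0$. Thus $w+(t^j)^\top u\ge0$ for all $j$, and so $w+t^\top u\ge0$ on $T$.

The gradients of the $G_i$ and $H_i$ are linearly independent. Increasing $w$ leaves these functions unchanged and strictly decreases the left side of every other constraint. This is MPEC MFCQ. MPEC Abadie CQ holds because the constraints are linear and homogeneous.

Denote the inequality multipliers by $\mu_{jv}\ge0$. The three blocks of the residual are

$$
\sum\mu_{jv}v-y,\qquad t-\sum\mu_{jv}t^j,\qquad 1-\sum\mu_{jv}. \tag{3}
$$

If no $\varepsilon_0$ existed, one face $F$ and one cell would violate the assertion along a sequence with residuals tending to zero. By (3) the multipliers in this sequence are bounded. A limit is an exact multiplier in that cell for some $t\in F$. Its weights $\mu_{jv}$ vanish unless $t^j\in F$. Hence its vector $y$ lies in the stated convex hull, a contradiction. ∎

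We shall use the three points

$$
\mathbf d=(0,-1),\qquad \mathbf l=(-1,0),\qquad \mathbf r=(1,0).
$$

The segment $[\mathbf d,\mathbf l]$ satisfies the M-stationary sign condition only at its endpoints. So if $T$ is a point and the attached polytope is $[\mathbf d,\mathbf l]^k$, there are exactly $2^k$ exact M-multipliers. Corollary 2.1 is therefore sharp.

### 4.2 A loop with two complementarity pairs

Write $\mathbf{dl}$ for $(\mathbf d,\mathbf l)\in R^4$, and similarly for other pairs. Define

$$
\begin{aligned}
X_0=X_4&=\operatorname{conv}\{\mathbf{ll},\mathbf{dl},\mathbf{ld},\mathbf{dd}\}, & X_1&=\operatorname{conv}\{\mathbf{ll},\mathbf{dl},\mathbf{rd}\},\\
X_2&=\operatorname{conv}\{\mathbf{ll},\mathbf{dr},\mathbf{rd}\}, & X_3&=\operatorname{conv}\{\mathbf{ll},\mathbf{dr},\mathbf{ld}\},
\end{aligned}
$$

and let $Y_j=\operatorname{conv}(X_{j-1}\cup X_j)$ for $j=1,\dots,4$. The first entry of $\mathbf d$, the second entry of $\mathbf l$ and both entries of $\mathbf r$ are nonnegative. It follows that every $X_j$ is complete.

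The *type* of a point in an M-cell is the word of the smallest M-cell containing it. The sets $K_D\setminus\{0\}$, $K_L\setminus\{0\}$ and $K_P\setminus\{0\}$ are the components of their union. So along a continuous path of such points, the $i$th letter of the type can change only by passing through $O$.

**Lemma 4.1** *Let $y(s)$, $0\le s\le4$, be a continuous path in the union of the M-cells of $R^4$. Suppose that every cell containing $y(s)$ meets $Y_j$ when $s\in[j-1,j]$, and meets $X_j$ when $s=j$. Then the only possible initial and final types are*

$$
DD\to LD,\qquad LD\to LD,\qquad LL\to LL,\qquad DL\to DL,\ DD\text{ or }LD.
$$

**Proof.** The M-cells meeting $X_0$ have the words $DD,DL,LD,LL$. In $X_1$ the second pair lies in $[\mathbf d,\mathbf l]$. Examining its two endpoints shows that the M-cells meeting $X_1$ have the words $LL,DL,PD$. Exchanging the two pairs gives $LL,LD,DP$ for $X_3$.

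Next we show that $OD$ is the only word containing $O$ whose M-cell can meet $Y_1$ or $Y_3$. On every other such cell $b_2\ge0$. On $Y_1$ and $Y_3$ we have $b_2\le0$, with equality only on $[\mathbf{ll},\mathbf{dl}]$ and $[\mathbf{ll},\mathbf{dr}]$ respectively. These segments meet M-cells only at their endpoints, where neither pair is zero. Exchanging the two pairs shows that $DO$ is the only such word for $Y_2$ and $Y_4$. We obtain two rules.

(a) On $[0,1]$ and on $[2,3]$ the second letter is constant. If it is not $D$, the first letter is constant too.

(b) On $[1,2]$ and on $[3,4]$ the first letter is constant. If it is not $D$, the second letter is constant too.

Suppose that the initial type is $DD$ or $LD$. By (a) and the list for $X_1$, the type at $s=1$ is $PD$. By (b) it is still $PD$ at $s=2$. By (a) and the list for $X_3$, it is $LD$ at $s=3$. By (b) it is $LD$ at $s=4$.

Finally, (a) and (b) show that a path having type $LL$ at some time has this type at all times. This gives the remaining assertions. ∎

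**Theorem 4.1 (Two pairs)** *There are a family $(\mathrm P_t)$ with $k=2$ over a simplex, and an $\varepsilon_0>0$, for which no continuous $\varepsilon_0$-M-multiplier exists.*

**Proof.** Consider the four symmetries of $R^4$ generated by interchanging the two entries within a pair. They preserve $X_0$, completeness and the collection of M-cells, and they act transitively on $\{DD,DL,LD,LL\}$.

Take a simplex with thirteen vertices. Attach $X_0$ to one vertex, and attach the four images of the triple $X_1,X_2,X_3$ to the other twelve. This gives four closed edge paths through the first vertex. Let $\varepsilon_0$ be as in Proposition 4.1.

By symmetry we may assume that a continuous $\varepsilon_0$-M-multiplier has type $DD$ at the first vertex. Lemma 4.1 applies along the path carrying $X_0,X_1,X_2,X_3,X_0$. It shows that the type at the same vertex is $LD$, a contradiction. ∎

**Remark:** Lemma 4.1 also shows that Theorem 3.1(i) does not hold for the stronger conditions of [7] described in §1. Regard the last edge path as a family over $[0,4]$, and require $y_1,y_2\in K_P\cup K_D$. The initial type must then be $DD$, so the final type is $LD$, which is forbidden. The other choices of half-axes are symmetric.

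If the constraints may also vary, the same mechanism occurs in a very small problem.

**Example 4.1 (Two variables and two parameters)** For $t\in[-\frac32,\frac32]^2$ consider

$$
\min\ -z_2\quad\text{s.t.}\quad 0\le z_2-u_iz_1\ \perp\ z_2-v_iz_1\ge0,\qquad i=1,2,
$$

where $\perp$ denotes complementarity and

$$
u_1=1-t_1^+,\quad v_1=1-t_1^-,\quad u_2=-1+t_2^+,\quad v_2=-1+t_2^-.
$$

The constraints say that $z_2=\max\{u_iz_1,v_iz_1\}$ for both $i$. For $z_1\neq0$ one of these maxima is $|z_1|$ and the other is at most $|z_1|/2$. So only the origin is feasible. Its exact multipliers satisfy

$$
\sum_i(a_i+b_i)=-1,\qquad\sum_i(a_iu_i+b_iv_i)=0.
$$

Suppose that a continuous exact M-multiplier exists. At $t=0$ both pairs have sum $-\frac12$, so the type belongs to $\{D,L\}^2$. Changing the sign of $t_i$ interchanges $u_i$ and $v_i$, so we may assume that the type is $DD$.

Traverse the square with corners $(0,0)$, $(0,-\frac32)$, $(-\frac32,-\frac32)$, $(-\frac32,0)$, in this order. On it $u_1=1$ and $u_2=-1$. A type containing $O$ must be $OD$ with $v_2=0$, or $DO$ with $v_1=0$. Hence rules (a) and (b) hold on the four sides.

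At the end of the first side the second letter is $D$ and $a_1+b_1=-b_2/2>0$, so the type is $PD$. At the end of the third side the second letter is therefore still $D$, and

$$
2a_1+\tfrac12b_1=-1,\qquad a_1-\tfrac12b_1=b_2<0.
$$

These relations exclude $O$, $P$ and $D$ as the first letter. The multiplier thus returns to $t=0$ with type $LD$, a contradiction.

### 4.3 A periodic example

The proof of Theorem 4.1 used four loops with a common point. With a third pair, a single circle suffices.

**Theorem 4.2 (Periodic counterexample)** *There is an MPEC in nine variables, with three complementarity pairs and fixed linear constraints, whose linear objective depends affinely on a parameter $t$ in a convex polygon $T\subset R^2$, such that*

*(i) the origin satisfies MPEC MFCQ and is a global solution for every $t\in T$;*

*(ii) for some $\varepsilon_0>0$ there is no continuous $\varepsilon_0$-M-multiplier on the boundary of $T$.*

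*In particular there is no continuous exact M-multiplier on that boundary.*

**Proof.** In $R^6$ put

$$
\widetilde X_j=\operatorname{conv}\big((X_j\times\{\mathbf d\})\cup(X_0\times\{\mathbf l\})\big),\qquad j=0,\dots,4.
$$

These polytopes are complete, and $\widetilde X_0=\widetilde X_4=[\mathbf d,\mathbf l]^3$. Consider a path that satisfies the hypotheses of Lemma 4.1 with $\widetilde X_j$ in place of $X_j$. Its third letter is constantly $D$ or constantly $L$. In the first case Lemma 4.1 applies to the first two pairs. In the second case the type is constant.

The possible initial and final types are the vertices $\{D,L\}^3$ of a cube. With $(\sigma,\sigma',\sigma'')=(DLD,DDD,LDD)$, the loop acts as follows:

$$
\sigma'\to\sigma'',\qquad \sigma\to\sigma,\ \sigma'\text{ or }\sigma'',\qquad\text{all other types are unchanged}. \tag{4}
$$

By permuting the pairs and interchanging entries within pairs, we obtain a loop satisfying (4) for any path $\sigma,\sigma',\sigma''$ through three distinct vertices of the cube. All these loops begin and end at $\widetilde X_0$.

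Let $\sigma^0,\dots,\sigma^7$, with indices modulo $8$, be the Hamiltonian cycle

$$
DDD,\ DDL,\ DLL,\ DLD,\ LLD,\ LLL,\ LDL,\ LDD.
$$

Let $\mathcal L_j$ be the loop belonging to $(\sigma^{j-1},\sigma^j,\sigma^{j+1})$. Concatenating $\mathcal L_7,\mathcal L_6,\dots,\mathcal L_0$, in this order, gives a cyclic sequence of $32$ complete polytopes. Attach them in order to the vertices $(\nu,\nu^2)$, $\nu=0,\dots,31$, of a convex polygon $T$. Proposition 4.1 gives (i) and a number $\varepsilon_0$.

Follow a continuous $\varepsilon_0$-M-multiplier once around the boundary, recording its type at the end of each loop. By (4), each loop leaves the type unchanged or advances it by one or two places along the cycle. At least one advance occurs, because $\mathcal L_j$ does not leave $\sigma^j$ unchanged.

After an advance in $\mathcal L_j$ the type is $\sigma^j$ or $\sigma^{j+1}$. The next advance can occur in $\mathcal L_{j'}$, where $0\le j'<j$, only if $j'\equiv j$, $j+1$ or $j+2$ modulo $8$. This forces $j\ge6$ and $j'\le1$. So at most two advances occur, and the total displacement is between $1$ and $4$. The final type therefore differs from the initial one, a contradiction. ∎

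It remains to explain the tolerance in Theorem 3.1.

**Example 4.2 (The tolerance cannot be zero)** Let

$$
X(t)=[(0,-1),(t-1,0)]\quad(0\le t\le1),\qquad X(t)=[(t-1,-1),(0,0)]\quad(1\le t\le2),
$$

and obtain $X(-t)$ from $X(t)$ by interchanging the coordinates. Minimize $w$ subject to $0\le x_1\perp x_2\ge0$ and $v^\top x\le w$ for the two endpoints $v$ of $X(t)$. As in Proposition 4.1, the origin defines an admissible family over $[-2,2]$, and $\Lambda_0(t)$ projects onto $X(t)$.

For $t>1$ an exact M-multiplier has $y=0$. For $0\le t<1$ it has $y=(0,-1)$ or $y=(t-1,0)$. Continuity therefore forces $y(0)=(-1,0)$. By symmetry it also forces $y(0)=(0,-1)$, so no continuous exact M-multiplier exists.

### 4.4 The possible parameter spaces

We collect the results in one statement.

**Theorem 4.3** *For a compact polyhedron $T$ the following are equivalent.*

*(i) Every admissible family over $T$ has a continuous $\varepsilon$-M-multiplier for every $\varepsilon>0$.*

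*(ii) The same holds for those admissible families that have fixed linear constraints, satisfy MPEC MFCQ and have $|\beta|=3$.*

*(iii) $T$ is a forest.*

*If $\dim T\ge2$, a counterexample as in (ii) exists already with $|\beta|=2$.*

**Proof.** Theorem 3.1 shows that (iii) implies (i), and clearly (i) implies (ii).

If $T$ is not a forest, it contains a simple closed curve. Map this curve homeomorphically onto the boundary of the polygon in Theorem 4.2. By Tietze's theorem, followed by projection onto the polygon, the map extends to a continuous map from $T$ into the polygon. The resulting family over $T$ violates (ii).

If $\dim T\ge2$, then $T$ contains four simple closed curves that meet only at one common point. Map them onto the four loops in the proof of Theorem 4.1 and extend in the same way. ∎

The following table shows whether continuous multipliers exist for all admissible families, all positive tolerances and all parameter spaces of the given class.

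| Stationary condition | Forests | Graphs | Compact polyhedra |
|---|---|---|---|
| M, with one negative half-axis discarded in each pair | no | no | no |
| M | yes | no | no |
| M, with at most one degenerate pair | yes | yes | yes |
| C | yes | yes | not decided here |
| A or W | yes | yes | yes |

We also leave open whether the path in Theorem 3.2 can always be taken to be the graph of a function of $t$.
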